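\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\hd}{\mathcal{H}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\med}{\operatorname{median}}
\newcommand{\calS}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}

\title{Phase field models for two-dimensional branched transportation\\ of labelled particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In two dimensions a mass flux is the rotated gradient of a stream function, whose values label the transported particles.
We ask which costs $\tau(a,b)$ of moving the particles with labels in $[a,b]$ along a common edge arise from a phase field energy whose potential depends on the label.
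We prove that a continuous monotone cost arises if and only if it is submodular.
The potential is explicit, and the associated energies $\Gamma$-converge.
In contrast to the unlabelled problem, there need not be a regular solution.
Continuous potentials approximate every submodular cost, but a dense set of costs has no locally bounded lower semi-continuous potential,
and potentials with nonincreasing cost per unit mass reach only a nowhere dense set.
\end{abstract}

\section{Introduction}

This article is about the following inverse problem.

\begin{problem}[Inverse problem with labels]\label{pbm}
Given a cost $\tau(a,b)\geq0$ for every interval $[a,b]\subset\R$, find a Borel function $c:\R\times[0,\infty)\to[0,\infty)$ with $c(\cdot,0)=0$ such that $\tau=\tau^c$, where
\begin{equation}\label{eqn:induced}
\begin{gathered}
\tau^c(a,b)=\inf\left\{F^c[u]\,\middle|\,u\in H^2_{\mathrm{loc}}(\R),\ u(-\infty)=a,\ u(\infty)=b\right\}\\
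\text{for }F^c[u]=\int_\R\frac12|u''|^2+c(u,|u'|)\,\d y\,.
\end{gathered}
\end{equation}
\end{problem}

If $\tau$ depends only on $w=b-a$ and $c$ only on its second argument, the substitution $\psi=u'$ gives the problem posed by Wirth \cite{Wi},
who sought phase field potentials for branched transport beyond the power laws of Oudet and Santambrogio \cite{OS}.
He showed that the induced costs are exactly the continuous, nondecreasing, concave functions vanishing in $0$.
Moreover, $c(\phi)/\phi$ can always be taken lower semi-continuous and nonincreasing, and it is related to $\tau$ by a linear deconvolution problem.
As explained below, the value of $u$ identifies a transported particle.
Problem~\ref{pbm} thus asks what remains of this theory if the cost of an edge depends on \emph{which} particles use it, and not just on how many.
In the language of free discontinuity problems, it asks which jump energies $\int\tau(u^-,u^+)$ depending on both traces come from a second order singular perturbation.

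To our knowledge this question has not been considered.
The singular perturbations in \cite{ABG,So} lead to functions of the jump height, and so do the cohesive laws reconstructed by Abel inversion in \cite{ACF}.
Monteil and Pegon \cite{MP} prove concavity and $\Gamma$-convergence for very general Lagrangians of a density $\psi$, which may depend on the position but not on the primitive $u$.

Following \cite{Wi} we call $c$ a \emph{phase field cost} and $z(m,\phi)=c(m,\phi)/\phi$ its \emph{mass-specific} version.
A competitor in \eqref{eqn:induced} is a \emph{profile} from $a$ to $b$.
Intervals $I,J$ are compact and may be single points, and we write $\tau([a,b])=\tau(a,b)=\tau(b,a)$.

\begin{definition}[Admissible transport cost]
A \emph{transport cost} is a continuous function $\tau$ of intervals which is positive on nondegenerate intervals and nondecreasing under inclusion,
and for which $\omega(r)=\sup_{|I|\leq r}\tau(I)$ tends to $0$ as $r\to0$. It is \emph{admissible} if it is submodular, that is,
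\begin{equation}\label{eqn:submodular}
\tau(I\cup J)+\tau(I\cap J)\leq\tau(I)+\tau(J)\qquad\text{whenever }I\cap J\neq\emptyset\,.
\end{equation}
\end{definition}

For functions of $b-a$, condition \eqref{eqn:submodular} is concavity. An admissible $\tau$ is a metric on $\R$.
We equip the admissible costs with the topology of locally uniform convergence. Our results are the following.
\begin{itemize}
\item
For a transport cost $\tau$, Problem~\ref{pbm} has a solution if and only if $\tau$ is admissible (Theorems~\ref{thm:existence} and \ref{thm:necessity}).
One solution is given by formula \eqref{eqn:c}, and it is locally bounded on $\R\times(0,\infty)$.
\item
Every admissible cost is a locally uniform limit of costs induced by continuous $c$ (Theorem~\ref{thm:approximation}).
\item
Nevertheless, for a dense set of admissible costs no locally bounded solution is lower semi-continuous (Theorem~\ref{thm:noLsc}).
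An example is the cost $\sqrt{w_1+w_2}+\max\{w_1,w_2\}$ for moving amounts $w_1,w_2$ of two materials.
\item
The admissible costs that have a solution with $z(m,\cdot)$ nonincreasing are nowhere dense (Theorem~\ref{thm:noMonotone}).
Thus the existence theorem of \cite{Wi} extends to labelled particles, while both structural properties of its solution are lost.
\item
With the solution \eqref{eqn:c}, the two-dimensional phase field functionals $\Gamma$-converge to the transport energy (Theorem~\ref{thm:Gamma}).
\end{itemize}

The rest of the introduction describes the model and the idea behind the proofs.
Section~\ref{sec:examples} contains examples and a change of variables used throughout.
Section~\ref{sec:existence} constructs solutions, Section~\ref{sec:obtainable} shows that submodularity is necessary,
Section~\ref{sec:nonexistence} proves the two negative results, and Section~\ref{sec:limit} treats $\Gamma$-convergence.

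\paragraph{Branched transportation with labels.}
Let $\Omega\subset\R^2$ be a bounded Lipschitz domain.
If $\Omega$ is simply connected and all sources and sinks lie on $\partial\Omega$, a mass flux has the form $\sigma=(Du)^\perp$ for a stream function $u$ (see for instance \cite{BRW}).
Particles move along level lines of $u$, so each keeps its label $m=u$ from source to sink.
A network corresponds to a piecewise constant $u$, and an edge across which $u$ jumps from $a$ to $b$ carries the particles with labels in $[a,b]$.
The cost of the network is
\begin{equation}\label{eqn:sharp}
E^\tau[u]=\int_{J_u}\tau(u^-,u^+)\,\d\hd^1\,,
\end{equation}
where $J_u$ is the jump set and $u^\pm$ are the traces.
Assigning different materials to different ranges of labels yields costs of multi-material type \cite{MMT}, for planar networks in which particle paths do not cross.

\paragraph{Phase field approximation.}
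Writing the functional of \cite{Wi} in terms of $u$ and letting the potential depend on the label gives
\begin{equation}\label{eqn:phaseField}
E^c_\varepsilon[u]=\int_\Omega\frac{\varepsilon^3}2|\nabla^2u|^2+\frac1\varepsilon c(u,\varepsilon|\nabla u|)\,\d x\,.
\end{equation}
A straight branch $u(x)=U(x_1/\varepsilon)$ has energy $F^c[U]$ per unit length, which leads to Problem~\ref{pbm}.
Only one scalar field is involved, however many materials there are.

\paragraph{Inverse problem for $c$.}
We outline the argument informally.
Along an increasing profile, use the label $m$ as independent variable and $g=\frac23|u'|^{3/2}$ as unknown.
Then $F^c$ becomes an action $\int_a^b\frac12|g'|^2+Z(m,g)\,\d m$ of paths in the half-plane $\{g\geq0\}$ joining $(a,0)$ to $(b,0)$.
Without labels, $Z$ is independent of $m$, and the resulting first integral gives the deconvolution problem of \cite{Wi}.
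With labels there is no first integral. What survives is that paths with interlaced endpoints cross, and exchanging their ends gives \eqref{eqn:submodular}.
Four-point conditions of this type are known to characterize the distances between finitely many vertices on the outer face of a weighted planar graph \cite{HLST,CO}; see \cite{CPT} for a recent account.
Here a continuum of values has to be matched exactly, with a prescribed quadratic term in the action.

To this end we regard each point of the half-plane as an interval, the boundary points being the degenerate ones.
The optimal path from $a$ to $b$ will first grow $\{a\}$ to $[a,b]$ and then shrink it to $\{b\}$, at a price of half the variation of $\tau$ along the way.
We impose this price on countably many curves and make all other routes expensive enough.
The negative results have a different source. For a regular potential one can switch between two neighbouring optimal paths at almost no cost, which is incompatible with certain kinks of $\tau$.

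\section{Examples and the label coordinate}\label{sec:examples}

Monotonicity and \eqref{eqn:submodular} are preserved under sums, under averages, and under passing from $\tau$ to $\tau(\xi(a),\xi(b))$ with $\xi$ nondecreasing.

\begin{example}[Two materials]\label{exm:two}
Let $w_1=|I\cap(-\infty,0]|$ and $w_2=|I\cap[0,\infty)|$, and set
\[
\tau_*(I)=\sqrt{w_1+w_2}+\max\{w_1,w_2\}\,.
\]
The second term is the measure of the image of $I$ under $m\mapsto|m|$ and hence submodular, so $\tau_*$ is admissible. The set
\[
\calS=\{\tau_1+\delta\tau_*\,|\,\tau_1\text{ admissible or zero},\ \delta>0\}
\]
is dense in the admissible costs. By the properties of the square root, each $\tau\in\calS$ is strictly increasing under inclusion and satisfies
\begin{equation}\label{eqn:strict}
\tau(a,b')+\tau(a',b)-\tau(a,b)-\tau(a',b')>0\qquad\text{for }a<a'<b'<b\,.
\end{equation}
Due to the maximum it also satisfies
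\begin{equation}\label{eqn:kink}
\tau(-s,t)+\tau(-t,s)-\tau(-s,s)-\tau(-t,t)\geq\delta(s-t)\qquad\text{for }0<t<s\,.
\end{equation}
\end{example}

We now make the change of variables precise. Given $c$, set $Z(m,g)=z(m,(3g/2)^{2/3})$ for $g>0$.
An \emph{arc} over a nondegenerate interval $J$ is a nonnegative $g\in H^1(\R)$ which vanishes outside $J$ and for which $g^{-2/3}$ is locally integrable in the interior of $J$.
Its \emph{action} is
\[
A^c[g]=\int_J\frac12|g'|^2+Z(m,g(m))\,\d m\,.
\]
Note also that $u'(y)\to0$ as $|y|\to\infty$ for every profile of finite energy, since $u$ converges and $u'$ is uniformly continuous.

\begin{lemma}[Profiles and arcs]\label{thm:arcs}
Let $c$ be a phase field cost and $a<b$.
\begin{enumerate}
\item For every arc $g$ over $[a,b]$ there is a profile $u$ from $a$ to $b$ with $F^c[u]=A^c[g]$.
\item For every profile $u$ from $a$ to $b$ of finite energy there is an arc $g$ over an interval $J$ with $[a,b]\subset J\subset\overline{u(\R)}$ and $A^c[g]\leq F^c[u]$.
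\end{enumerate}
In particular, if $\tau^c$ is nondecreasing under inclusion, then for nondegenerate $I$
\begin{equation}\label{eqn:hull}
\tau^c(I)=\inf\{A^c[g]\,|\,g\text{ is an arc over some }J\supset I\}\,.
\end{equation}
\end{lemma}
\begin{proof}
1. Let $\phi=(3g/2)^{2/3}$. Let $u$ be the inverse of a primitive of $1/\phi$ on $(a,b)$, extended by the constants $a$ and $b$ where necessary.
Then $u$ is continuously differentiable with $u'=\phi(u)$.
On the open set $\{u'>0\}$ we have $u''=\sqrt{u'}\,g'(u)$, so the substitution $m=u(y)$ gives
\[
\int_{\{u'>0\}}|u''|^2\,\d y=\int_a^b|g'|^2\,\d m\,,\qquad\int_\R c(u,u')\,\d y=\int_a^bZ(m,g)\,\d m\,.
\]
The functions $\max\{u',\eta\}$, $\eta\in(0,1)$, are therefore bounded in $H^1_{\mathrm{loc}}$. Hence $u\in H^2_{\mathrm{loc}}$, with $u''=0$ almost everywhere on $\{u'=0\}$.

2. On each component $Y_i$ of $\{u'\neq0\}$ the profile is strictly monotone, and $u'$ tends to $0$ at both ends.
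By the same substitution, $g_i(u(y))=\frac23|u'(y)|^{3/2}$ defines an arc $g_i$ over $\overline{u(Y_i)}$, and $\sum_iA^c[g_i]=F^c[u]$.
As $u$ is bounded, $\sum_i\|g_i\|_{H^1}^2<\infty$. Thus $g=\sup_ig_i$ lies in $H^1(\R)$, and the supremum is attained wherever it is positive.
Since $g'=g_i'$ almost everywhere on $\{g=g_i\}$, we get $\int_{\{g>0\}}\frac12|g'|^2+Z(m,g)\,\d m\leq F^c[u]$.
Almost every $m\in(a,b)$ is a regular value of $u$, so for compact $M\subset(a,b)$
\[
\int_M(3g/2)^{-2/3}\,\d m\leq|u^{-1}(M)|<\infty\,.
\]
It remains to restrict $g$ to the interval between its largest zero in $(-\infty,a]$ and its smallest zero in $[b,\infty)$.
\end{proof}

Some label-dependent costs have solutions as regular as those of the unlabelled problem.

\begin{example}[Relabelling]
Let $z_0$ be the mass-specific phase field cost which \cite{Wi} provides for a concave cost $\tau_0(w)$, where the infimum may be restricted to nondecreasing profiles.
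Let $\xi\in C^3(\R)$ satisfy $\xi'>0$ and have Schwarzian derivative $S\xi=(\xi''/\xi')'-\frac12(\xi''/\xi')^2\leq0$, for instance $\xi=\tanh$.
Then $\tau(a,b)=\tau_0(\xi(b)-\xi(a))$ is induced by
\[
z(m,\phi)=\xi'(m)\,z_0\big(\xi'(m)^{1/3}\phi\big)-\tfrac19S\xi(m)\,\phi^3\,.
\]
Indeed, $\tilde g\circ\xi=\sqrt{\xi'}\,g$ is a bijection between arcs over $J$ and arcs over $\xi(J)$.
An integration by parts gives $\int\frac12|\tilde g'|^2=\int\frac12|g'|^2-\frac14S\xi\,g^2$, so the two actions agree, and Lemma~\ref{thm:arcs} applies.
\end{example}

\section{Existence and approximation of the phase field cost}\label{sec:existence}

In this section $\tau$ is admissible.
We place the interval $I$ in the half-plane at the label $\mu(I)$ and at the flux density $\phi$ determined by $H(\phi)=\tau(I)$, for functions $\mu$ and $H$ of the following kind.

\begin{definition}[Adapted coordinates]\label{def:coordinates}
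A triple $(\mu,K,H)$ is \emph{adapted} to $\tau$ if it has the following properties.
\begin{enumerate}
\item[(a)] $\mu(I)$ is continuous and strictly increasing in both endpoints of $I$. It lies in $I$, at distance at most $1$ from the midpoint.
\item[(b)] $K:(0,\infty)\to(0,\infty)$ is continuous, nonincreasing, and constant on $[h_0,\infty)$ for some $h_0<\sup\tau$. For nondegenerate $I\subset J$ with a common endpoint,
\begin{equation}\label{eqn:slope}
\tau(J)-\tau(I)\leq K(\tau(I))\,|\mu(J)-\mu(I)|\,.
\end{equation}
\item[(c)] $H(\phi)=\int_0^\phi C\sqrt s+\vartheta(s)\,\d s<\infty$, where $C>0$ and $\vartheta\geq0$ is continuous and nonincreasing on $(0,\infty)$. Furthermore,
\begin{equation}\label{eqn:height}
\phi K(H(\phi))\leq H'(\phi)^2\quad\text{for }\phi>0\,,\qquad\lim_{\phi\to0}\phi K(H(\phi))=0\,.
\end{equation}
\end{enumerate}
\end{definition}

If $\tau$ is $L$-Lipschitz in each endpoint, one can take the midpoint for $\mu$, any constant $K\geq2L$, and $H(\phi)=\frac23\sqrt K\phi^{3/2}$.
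In general $\tau$ need not even be absolutely continuous.

\begin{lemma}[Existence of coordinates]
Every admissible $\tau$ has adapted coordinates.
\end{lemma}
\begin{proof}
Let $n\geq1$ and $r=2^{-n}$. On each cell $[x,x+r]$, $x\in r\Z$, set
\[
\xi_n(t)=x+\frac r2\left(1+\frac{\tau(x,t)-\tau(t,x+r)}{\tau(x,x+r)}\right).
\]
Then $\xi_n$ is continuous, nondecreasing, and fixes $r\Z$. For $s\leq x\leq t\leq t'\leq x+r$, submodularity gives
\[
\tau(s,t')-\tau(s,t)\leq\tau(x,t')-\tau(x,t)\leq\tfrac{2\omega(r)}r\,(\xi_n(t')-\xi_n(t))\,.
\]
Summing over cells, the outer inequality holds whenever $s+r\leq t\leq t'$. The same argument applies to the left endpoint. Define
\[
\mu_n([s,t])=\med\left(s,\tfrac{\xi_n(s)+\xi_n(t)}2,t\right),\qquad\mu([s,t])=\frac{s+t}4+\sum_{n\geq1}2^{-n-1}\mu_n([s,t])\,.
\]
Then (a) holds, and $\mu_n([s,t])=\frac12(\xi_n(s)+\xi_n(t))$ if $t-s\geq2r$.
Hence for $I\subset J$ as in (b) with $\tau(I)>\omega(2^{1-n})$ we have $\tau(J)-\tau(I)\leq8\omega(1)4^n|\mu(J)-\mu(I)|$.
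Let $n(h)$ be the least $n$ with $\omega(2^{1-n})<h$.
Property (b) holds for any continuous nonincreasing $K(h)\geq\max\{1,8\omega(1)4^{n(h)}\}$ which is constant for $h\geq\tau(0,1)/2$.

Finally set $\delta_k=2^{-k}/K(2^{-k-1})$ and
\[
H(\phi)=\sqrt{K(\tfrac12)}\,\big(\phi+\phi^{3/2}\big)+\sum_{k\geq1}2^{1-k}\frac\phi{\phi+\delta_k}\,.
\]
This has the form required in (c), since the sum is concave.
For $\delta_{k+1}\leq\phi\leq\delta_k$ we have $H(\phi)\geq2^{-k-1}$ and so $\phi K(H(\phi))\leq2^{-k}\leq H'(\phi)^2$.
For $\phi\geq\delta_1$ we have $H(\phi)\geq\frac12$ and so $\phi K(H(\phi))\leq\phi K(\frac12)\leq H'(\phi)^2$.
\end{proof}

Fix adapted coordinates and write $P(I)=(\mu(I),\tau(I))$. The \emph{tracks} are the countably many curves
\[
\{P([q,t])\,|\,t>q\}\qquad\text{and}\qquad\{P([s,q])\,|\,s<q\}\,,\qquad q\in\Q\,.
\]
By \eqref{eqn:slope}, each track is the graph of a monotone, locally Lipschitz function $k$, with $|k'|\leq K(k)$ wherever $k'$ exists.
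We enumerate the tracks. We say that a point $(m,h)$ \emph{has slope} $p$ if it lies on a track which is differentiable at $m$, and $p=|k'(m)|$ for the first such track.
The enumeration hardly matters, since two tracks have the same derivative at almost every $m$ at which they meet.
Our phase field cost is given by $c(m,0)=0$ and, for $\phi>0$,
\begin{equation}\label{eqn:c}
c(m,\phi)=\begin{cases}
\dfrac{p\phi}2\left(1-\dfrac{p\phi}{H'(\phi)^2}\right)&\text{if }(m,H(\phi))\text{ has slope }p,\\[2ex]
H'(\phi)^2&\text{if it has no slope.}
\end{cases}
\end{equation}
This is a Borel function, and \eqref{eqn:height} implies $0\leq c(m,\phi)\leq H'(\phi)^2$.

The next lemma takes the place of the Modica--Mortola estimate. We call $f:\R\to\R$ \emph{$\tau$-Lipschitz} if $|f(a)-f(b)|\leq\tau(a,b)$ for all $a,b$.

\begin{lemma}[Calibration]\label{thm:calibration}
Let $c$ be given by \eqref{eqn:c}. For every $\tau$-Lipschitz $f$ there is a continuous $V:\R\times[0,\infty)\to\R$ with $|V(m,h)-f(m)|\leq h/2$ and the following property.
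For every open $O\subset\R^n$ and $u\in H^2_{\mathrm{loc}}(O)$, the function $v=V(u,H(|\nabla u|))$ satisfies
\[
|Dv|(O)\leq\int_O\frac12|\nabla^2u|^2+c(u,|\nabla u|)\,\d x\,.
\]
\end{lemma}
\begin{proof}
\emph{Step\,1.} We extend the metric $\tau$ from points to intervals. Let $I\vee J$ be the convex hull of $I\cup J$ and
\[
d(I,J)=\tau(I\vee J)-\tfrac12\tau(I)-\tfrac12\tau(J)\geq0\,.
\]
This is the classical distance attached to a submodular function, of which Rokhlin's entropy metric is an instance (see \cite{Mo}). The triangle inequality follows from
\[
\tau(I\vee J)+\tau(J\vee J')\geq\tau(I\vee J\vee J')+\tau\big((I\vee J)\cap(J\vee J')\big)\geq\tau(I\vee J')+\tau(J)\,.
\]
For nested intervals $d(I,J)=\frac12|\tau(I)-\tau(J)|$.
If $I$ and $J$ are not nested, then $I\vee J$ shares an endpoint with each of them, and $\mu(I\vee J)$ lies between $\mu(I)$ and $\mu(J)$.
Applying \eqref{eqn:slope} twice, we find in either case, for nondegenerate $I$ and $J$,
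\begin{equation}\label{eqn:dEstimate}
d(I,J)\leq\tfrac12|\tau(I)-\tau(J)|+\tfrac12K(\min\{\tau(I),\tau(J)\})\,|\mu(I)-\mu(J)|\,.
\end{equation}

\emph{Step\,2.} We define $V$. The function $W(I)=\inf_a\big(f(a)+d(\{a\},I)\big)$ is $1$-Lipschitz for $d$ and satisfies $W(\{m\})=f(m)$.
By \eqref{eqn:dEstimate}, $V(P(I))=W(I)$ is well-defined on the range of $P$.
This range contains $\R\times[0,h_\infty)$, where $h_\infty=\sup\tau$.
Indeed, by (a) there is for each $m$ and each $w\geq0$ exactly one interval of length $w$ with $\mu(I)=m$. It depends continuously on $w$ and exhausts $\R$ as $w\to\infty$.
If $h_\infty<\infty$, we extend $V$ by continuity to $h=h_\infty$ and independently of $h$ beyond. As $K$ is constant on $[h_0,\infty)$, we obtain
\begin{align}
|V(m,h)-V(m',h')|&\leq\tfrac12|h-h'|+\tfrac12K(\min\{h,h'\})|m-m'|&&\text{for }h,h'>0,\label{eqn:V1}\\
|V(m,h)-V(m',h')|&\leq\tfrac12|h-h'|&&\text{for points on one track.}\label{eqn:V2}
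\end{align}
Since $\mu(I)\in I$, we also have $|W(I)-f(\mu(I))|\leq\frac12\tau(I)$, and thus $|V(m,h)-f(m)|\leq h/2$.

\emph{Step\,3.} We prove the estimate. Let $\psi=|\nabla u|$ and $h=H(\psi)$, and set $v_\eta=V(u,\max\{h,\eta\})\in W^{1,1}_{\mathrm{loc}}(O)$ for $\eta>0$.
Recall that $|\nabla\psi|\leq|\nabla^2u|$. Almost everywhere on the set where $h>\eta$ and $(u,h)$ has no slope, \eqref{eqn:V1} and \eqref{eqn:height} give
\[
|\nabla v_\eta|\leq\tfrac12H'(\psi)|\nabla\psi|+\tfrac12H'(\psi)^2\leq\tfrac12|\nabla\psi|^2+c(u,\psi)\,.
\]
Next consider the set where $h>\eta$ and $(u,h)$ receives its slope $p$ from a given track $k$.
Almost every point of it is a density point at which $u$, $h$ and $v_\eta$ are approximately differentiable.
At such a point, $h=k(u)$ implies $H'(\psi)|\nabla\psi|=|\nabla h|=p\psi$, and \eqref{eqn:V2} yields
\[
|\nabla v_\eta|\leq\tfrac12|\nabla h|=\tfrac12p\psi=\tfrac12|\nabla\psi|^2+c(u,\psi)\,.
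\]
Almost everywhere on $\{h\leq\eta\}$ we have $|\nabla v_\eta|\leq\frac12K(\eta)H^{-1}(\eta)$, which tends to $0$ with $\eta$ by \eqref{eqn:height}.
Since $v_\eta\to v$ uniformly, lower semi-continuity of the total variation gives the claim on bounded open subsets of $O$, and hence on $O$.
\end{proof}

\begin{theorem}[Existence of phase field cost]\label{thm:existence}
For every admissible $\tau$, the function \eqref{eqn:c} solves Problem~\ref{pbm}.
The infimum in \eqref{eqn:induced} is attained for $a,b\in\Q$. For all $a,b$ it is approached by profiles whose derivative has compact support.
\end{theorem}
\begin{proof}
\emph{Step\,1.} We show $\tau^c\geq\tau$. Let $u$ be a profile from $a$ to $b$ of finite energy, and apply Lemma~\ref{thm:calibration} with $f=\tau(a,\cdot)$.
The function $v$ is continuous with limits $0$ at $-\infty$ and $\tau(a,b)$ at $\infty$. Hence $\tau(a,b)\leq F^c[u]$.

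\emph{Step\,2.} We construct an optimal profile for rational $a<b$.
The points $P([a,t])$ and $P([s,b])$, $s,t\in[a,b]$, form the graph of a function $k_{ab}$ on $[a,b]$, which rises from $0$ to $\tau(a,b)$ along one track and returns to $0$ along another.
Let $u$ be the profile from $a$ to $b$ with $u'=H^{-1}(k_{ab}(u))$, obtained as in the proof of Lemma~\ref{thm:arcs}.
For almost every $y$ with $u'(y)>0$, the point $(u,H(u'))$ has slope $p=|k_{ab}'(u)|$, and $|u''|=pu'/H'(u')$. Therefore
\[
F^c[u]=\int_\R\tfrac12|k_{ab}'(u)|\,u'\,\d y=\tfrac12\int_a^b|k_{ab}'|\,\d m=\tau(a,b)\,.
\]

\emph{Step\,3.} We cut off the tails and move the endpoints.
Let $\beta:[0,\infty)\to[0,\infty)$ be the inverse of $\phi\mapsto\int_0^\phi1/H'$, so that $\beta(0)=0$, $\beta'=H'(\beta)$, and
\begin{equation}\label{eqn:beta}
\int_0^\ell|\beta'|^2\,\d y=\int_0^\ell H'(\beta)^2\,\d y=H(\beta(\ell))\,.
\end{equation}
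A piece of a profile on which $|u'|$ runs through $\beta|_{[0,\ell]}$, forwards or backwards, costs at most $\frac32H(\beta(\ell))$ whatever its labels are, and it changes $u$ by $\pm\int_0^\ell\beta$.
Both quantities tend to $0$ with $\ell$.
Replacing the far tails of a profile from Step~2 by such pieces, we obtain a compactly supported derivative, with an arbitrarily small increase of the energy and change of the limits.
Two such pieces placed back to back produce any prescribed small increment of $u$ at small cost.
Appending one such pair at each end, we reach arbitrary $a,b$ from nearby rational values. The continuity of $\tau$ completes the proof.
\end{proof}

The function \eqref{eqn:c} is not lower semi-continuous, and Section~\ref{sec:nonexistence} shows that this is unavoidable among locally bounded solutions.
If a small error in $\tau$ is allowed, however, finitely many tracks suffice and can be smoothed.
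This is similar in spirit to the approximation of Finsler metrics by Riemannian ones \cite{BBF}.

\begin{theorem}[Approximation with continuous phase field costs]\label{thm:approximation}
For every admissible $\tau$ there are continuous phase field costs $c_j$, each with bounded $z_j$, such that $\tau^{c_j}\to\tau$ locally uniformly.
\end{theorem}
\begin{proof}
\emph{Step\,1.} We reduce to piecewise affine costs. For $r>0$ the function
\[
r(b-a)+\int_0^1\tau\big(r\lfloor a/r+\theta\rfloor,r\lfloor b/r+\theta\rfloor\big)\,\d\theta
\]
is admissible, piecewise affine and Lipschitz, and it converges locally uniformly to $\tau$ as $r\to0$.
We may thus assume that $\tau$ is piecewise affine with $r\leq-\partial_a\tau\leq L$ and $r\leq\partial_b\tau\leq L$.
Let $c$ be given by \eqref{eqn:c} with $\mu$ the midpoint, $K=4L$ and $H(\phi)=\frac23\sqrt K\phi^{3/2}$.
Then $h=\sqrt Kg$. Moreover $Z=\frac p2(1-\frac pK)$ at points of slope $p$, where $p\in[2r,2L]$, and $Z=K$ elsewhere.

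\emph{Step\,2.} We keep finitely many tracks. Fix an integer $N\geq1$, and consider the piecewise affine arcs $k_{ab}/\sqrt K$ with $a<b$ in $\frac1N\Z\cap[-N,N]$.
To each closed segment of their graphs attach its value $\frac p2(1-\frac pK)$.
Define $Z_\infty$ at a point of $\R\times[0,\infty)$ as the least value of a segment through that point, or as $K$ if there is none.
Then $Z_\infty$ is lower semi-continuous, $\frac r2\leq Z_\infty\leq K$, and $Z_\infty(m,\cdot)\geq Z(m,\cdot)$ for almost all $m$.
The Lipschitz functions $Z_j(x)=\min_{x'}(Z_\infty(x')+j|x-x'|)$ increase to $Z_\infty$, and we set $c_j(m,\phi)=\phi Z_j(m,\frac23\phi^{3/2})$.

Let $I\subset[-N,N]$. Use the chosen arc over the largest subinterval of $I$ with endpoints in $\frac1N\Z$, if there is one, and very flat triangles over the rest of $I$. This gives
\[
\tau^{c_j}(I)\leq\tau(I)+2K/N\,.
\]

\emph{Step\,3.} We show $\liminf_j\inf_{I\subset[-N,N]}(\tau^{c_j}(I)-\tau(I))\geq0$. The theorem then follows by a diagonal argument.
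If this fails, Lemma~\ref{thm:arcs} provides $\eta>0$ and, along a subsequence, arcs $g_j$ over intervals $J_j$ meeting $[-N,N]$, with bounded actions and $A^{c_j}[g_j]\leq\tau(J_j)-\eta$.
The $J_j$ are bounded because $Z_j\geq\frac r2$. We may thus assume $J_j\to J$ and $g_j\to g$ uniformly and weakly in $H^1$. Fatou's lemma gives
\[
\int_J\frac12|g'|^2+Z_\infty(m,g)\,\d m\leq\tau(J)-\eta\,.
\]
Over the closure $J^i$ of each component of $\{g>0\}$ the function $g$ is an arc, so $J^i$ contributes at least $\tau(J^i)$ to the integral by Theorem~\ref{thm:existence}.
The rest of $J$ contributes $K|J\cap\{g=0\}|$.
But subadditivity and the Lipschitz bound imply $\tau(J)\leq\sum_i\tau(J^i)+L|J\cap\{g=0\}|$, a contradiction.
\end{proof}

\section{Obtainable transport costs $\tau$}\label{sec:obtainable}

The converse of Theorem~\ref{thm:existence} follows by taking the maximum and the minimum of two arcs.
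Monteil and Pegon \cite{MP} prove concavity by applying these operations to translates of a density. Here they are applied in the label coordinate.

\begin{theorem}[Necessity of submodularity]\label{thm:necessity}
If $c$ is a phase field cost and $\tau^c$ is a transport cost, then $\tau^c$ is admissible.
\end{theorem}
\begin{proof}
By continuity it suffices to prove \eqref{eqn:submodular} when $I\cap J$ is nondegenerate.
Let $g_1$ and $g_2$ be arcs over $\tilde I\supset I$ and $\tilde J\supset J$.
Then $\max\{g_1,g_2\}$ is an arc over $\tilde I\cup\tilde J$, and $\min\{g_1,g_2\}$ is an arc over $\tilde I\cap\tilde J$. Hence
\[
\tau^c(I\cup J)+\tau^c(I\cap J)\leq A^c[\max\{g_1,g_2\}]+A^c[\min\{g_1,g_2\}]=A^c[g_1]+A^c[g_2]\,.
\]
Now take the infimum and use \eqref{eqn:hull}.
\end{proof}

In particular, a label-dependent potential cannot produce a nonconcave transport cost of the form $\tau_0(b-a)$.

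\section{Nonexistence of regular phase field costs}\label{sec:nonexistence}

We show that the costs from Example~\ref{exm:two} cannot be induced by potentials of the kind found in \cite{Wi}.
Both proofs use the following estimate for the price of making two nested arcs cross.

\begin{lemma}[Exchange of nested arcs]\label{thm:exchange}
Let $\tau=\tau^c$ be admissible. Let $g_-$ and $g_+$ be arcs over $[a',b']$ and $[a,b]$, where $a<a'<b'<b$, and assume
\[
X=\tau(a,b')+\tau(a',b)-A^c[g_-]-A^c[g_+]>0\,.
\]
\begin{enumerate}
\item We have $g_-<g_+$ on $[a',b']$.
\item Let $[-1,1]\subset(a',b')$, $\bar g=\frac12(g_++g_-)$ and $\gamma=\frac12(g_+-g_-)$. For $|e|<\gamma(m)$ set
\[
\Delta(m,e)=\big[Z(m,\bar g(m)+e)+Z(m,\bar g(m)-e)-Z(m,g_+(m))-Z(m,g_-(m))\big]^+\,.
\]
Then for all $\Lambda\geq4\int_{-1}^1\gamma\,\d m$ and $\kappa\geq2\Lambda$,
\begin{equation}\label{eqn:exchange}
X\leq\kappa\Lambda+\frac2\kappa\int_{-1}^1\int_{\{|e|<\min\{\gamma(m),\Lambda\}\}}\Delta(m,e)\,\d e\,\d m\,.
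\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
1. Otherwise $g_-(x)=g_+(x)$ for some $x\in[a',b']$.
If $a'<x<b'$, exchanging the parts to the right of $x$ yields arcs over $[a,b']$ and $[a',b]$ with the same total action, so $X\leq0$.
If $x\in\{a',b'\}$, then $g_+(x)=0$, and $g_+$ splits into two arcs.
Hence $A^c[g_-]+A^c[g_+]\geq\tau(a',b')+\tau(a,x)+\tau(x,b)$, and subadditivity again gives $X\leq0$.

2. Let $\ell=\Lambda/\kappa\leq\frac12$. By Chebyshev's inequality, the set $G$ of all $x\in[-\frac12,\frac12]$ with $\gamma(x-\ell)\leq\Lambda$ and $\gamma(x+\ell)\leq\Lambda$ has measure at least $\frac12$.
For $x\in G$ the function
\[
e_x(m)=\begin{cases}
-\gamma(m)&\text{if }m\leq x-\ell,\\
\med(-\gamma(m),\kappa(m-x),\gamma(m))&\text{if }|m-x|<\ell,\\
\gamma(m)&\text{if }m\geq x+\ell
\end{cases}
\]
is continuous, and $\bar g+e_x$ and $\bar g-e_x$ are arcs over $[a',b]$ and $[a,b']$.
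Outside $M_x=\{m\,|\,\kappa|m-x|<\min\{\gamma(m),\Lambda\}\}$ they agree with $g_-$ and $g_+$ up to order.
On $M_x$ their kinetic terms add up to $|\bar g'|^2+\kappa^2$, while those of $g_\pm$ add up to $|\bar g'|^2+|\gamma'|^2$. Thus
\[
X\leq\int_{M_x}\kappa^2+\Delta(m,\kappa(m-x))\,\d m\,.
\]
Integrating over $x\in G$ and substituting $e=\kappa(m-x)$ gives \eqref{eqn:exchange}, since $4\kappa\int_{-1}^1\gamma\,\d m\leq\kappa\Lambda$.
\end{proof}

\begin{theorem}[No lower semi-continuous solution]\label{thm:noLsc}
Let the phase field cost $c$ be locally bounded on $\R\times(0,\infty)$, and let $c(m,\cdot)$ be lower semi-continuous for every $m$. Then $\tau^c\notin\calS$.
\end{theorem}
\begin{proof}
Assume $\tau=\tau^c\in\calS$.

\emph{Step\,1.} Over every nondegenerate $I$ there is an arc with action $\tau(I)$.
By \eqref{eqn:hull} there are arcs $g_j$ over $J_j\supset I$ with $\tau(J_j)\leq A^c[g_j]\to\tau(I)$. Strict monotonicity of $\tau$ implies $J_j\to I$.
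A subsequence of $g_j$ converges uniformly and weakly in $H^1$ to some $g$ vanishing outside $I$.
Let $I'$ be a nondegenerate interval in the interior of $I$, and choose a nearly optimal arc $g_-$ for $I'$ in the same way.
By \eqref{eqn:strict} we can arrange that $X>0$ for the pair $g_-,g_j$ and all large $j$.
Lemma~\ref{thm:exchange} then gives $g\geq g_-$. As $I'$ was arbitrary, $g$ is an arc over $I$.
Fatou's lemma and the lower semi-continuity of $Z(m,\cdot)$ yield $A^c[g]=\tau(I)$.

\emph{Step\,2.} We select a typical member of a nested family.
For $t\in[1,3]$ let $g_t$ be an optimal arc over $[-t,t]$. By Lemma~\ref{thm:exchange}, $g_t(m)$ is strictly increasing in $t$ for $|m|\leq1$.
In particular, $g_t(m)$ is a Borel function of $(t,m)$ there, and $Z$ is bounded by some $M$ on the compact set $\{|m|\leq1,\ g_2(m)\leq g\leq g_3(m)\}\subset\R\times(0,\infty)$.

A monotone function is differentiable almost everywhere, and its derivative vanishes almost everywhere on the preimage of a nullset.
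So for fixed $m\in[-1,1]$, the following holds for almost every $t\in(2,3)$:
\begin{equation}\label{eqn:typical}
\partial_tg_t(m)\text{ exists and is finite, and either it is }0\text{ or }g_t(m)\text{ is a Lebesgue point of }Z(m,\cdot)\,.
\end{equation}
By Fubini's theorem we can fix $t\in(2,3)$ such that \eqref{eqn:typical} holds for almost every $m\in[-1,1]$ and such that $s\mapsto\int_{-1}^1g_s\,\d m$ is differentiable at $t$.

\emph{Step\,3.} We apply \eqref{eqn:exchange} to $g_-=g_t$ and $g_+=g_{t+\eta}$ for small $\eta>0$ and fixed $\kappa>0$.
By the choice of $t$ we may take $\Lambda=C\eta$, with $C$ independent of $\eta$ and $\kappa$. Together with \eqref{eqn:kink} this gives
\[
\delta\leq C\kappa+\frac2\kappa\int_{-1}^1R_\eta(m)\,\d m\,,\qquad R_\eta(m)=\frac1\eta\int_{\{|e|<\min\{\gamma(m),C\eta\}\}}\Delta(m,e)\,\d e\leq4CM\,.
\]
We claim $R_\eta(m)\to0$ whenever \eqref{eqn:typical} holds. If $\partial_tg_t(m)=0$, this follows from $\gamma(m)=o(\eta)$.
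Otherwise $\gamma(m)=O(\eta)$ and, suppressing $m$,
\[
\Delta\leq|Z(\bar g+e)-Z(g_t)|+|Z(\bar g-e)-Z(g_t)|+[Z(g_t)-Z(g_{t+\eta})]^+\,.
\]
The averages of the first two terms over $|e|<\gamma$ tend to $0$ because $g_t(m)$ is a Lebesgue point. The third term tends to $0$ by lower semi-continuity.
This proves the claim, and dominated convergence gives $\delta\leq C\kappa$. Since $\kappa>0$ was arbitrary, we have a contradiction.
\end{proof}

For nonincreasing mass-specific costs the estimate is uniform in $c$, so that it even rules out approximation.

\begin{theorem}[Nonincreasing mass-specific costs]\label{thm:noMonotone}
Let $\mathcal M$ be the set of admissible costs $\tau^c$ for which $z(m,\cdot)$ is nonincreasing for every $m$.
The closure of $\mathcal M$ does not meet $\calS$. In particular, $\mathcal M$ is nowhere dense in the admissible costs.
\end{theorem}
\begin{proof}
Assume that $\tau_j=\tau^{c_j}\in\mathcal M$ converges to $\tau\in\calS$. Fix $N$ and let $t_i=2+i/N$ for $i=0,\ldots,N$.
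By \eqref{eqn:hull} there are arcs $g_i$ over intervals $J_i\supset[-t_i,t_i]$, both depending on $j$, with $A^{c_j}[g_i]\leq\tau_j(-t_i,t_i)+1/j$.
Since $\tau_j$ is monotone and $\tau$ is strictly monotone, $J_i\to[-t_i,t_i]$ as $j\to\infty$.
By \eqref{eqn:kink} we can therefore fix $j$ so large that each pair $g_i,g_{i+1}$ satisfies the assumptions of Lemma~\ref{thm:exchange} for $c_j$, with $X\geq\delta/(2N)$.
We may also assume that $|J_N|\leq8$ and that all actions are at most $B=\tau(-3,3)+1$. Then $g_0<\ldots<g_N\leq4\sqrt B$ on $[-1,1]$.

Set $\gamma_i=\frac12(g_{i+1}-g_i)$ and $\zeta_i(m)=Z_j(m,g_i(m))-Z_j(m,g_{i+1}(m))\geq0$. These sums telescope, so that
\[
\sum_{i=0}^{N-1}\int_{-1}^1\gamma_i+\zeta_i\,\d m\leq C=4\sqrt B+B\,.
\]
Choose $i$ whose summand is at most $C/N$. For the pair $g_i,g_{i+1}$, monotonicity of $Z_j(m,\cdot)$ gives $\Delta(m,e)\leq\zeta_i(m)$.
For large $N$ we may use \eqref{eqn:exchange} with $\Lambda=4C/N$ and $\kappa=N^{-1/2}$, which yields
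\[
\frac\delta{2N}\leq\kappa\Lambda+\frac{4\Lambda}\kappa\,\frac CN=(4C+16C^2)N^{-3/2}\,.
\]
As $C$ does not depend on $N$, this is false for $N$ large enough.
\end{proof}

\begin{remark}[Scope of the obstructions]
Piecewise affine admissible costs are dense by Step~1 in the proof of Theorem~\ref{thm:approximation}.
Hence some of them have no solution with nonincreasing $z(m,\cdot)$, whereas without labels such a solution is given by an explicit formula \cite{Wi}.
Theorem~\ref{thm:noLsc} relies on the kink \eqref{eqn:kink}. We do not know whether a smooth admissible cost can fail to have a continuous solution.
\end{remark}

\section{Identification of the limit functional}\label{sec:limit}

It remains to show that \eqref{eqn:c} gives the right energy in two dimensions, where branches meet and need not have one-dimensional profiles.
Set $E^c_\varepsilon=\infty$ on $L^1(\Omega)\setminus H^2(\Omega)$. No boundary values are prescribed.
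We extend \eqref{eqn:sharp} to $L^1(\Omega)$ as Ambrosio's total variation \cite{Am} of maps into the metric space $(\R,\tau)$,
\[
E^\tau[u]=\sup\sum_i|D(f_i\circ u)|(O_i)\,.
\]
The supremum runs over finite families of disjoint open sets $O_i\subset\Omega$ and bounded $\tau$-Lipschitz functions $f_i$.
This functional is lower semi-continuous. If finite, it is the total mass of the least upper bound $\nu$ of the measures $|D(f\circ u)|$.
For $u\in\BV(\Omega)$ with finitely many values it thus agrees with \eqref{eqn:sharp}.

We call such a function \emph{polygonal} if its jump set is a finite union of segments, up to an $\hd^1$-nullset.
We use the following theorem of Braides, Conti and Garroni \cite{BCG}.
On a bounded Lipschitz domain, every $\BV$-function with values in a finite set is the $L^1$-limit of polygonal functions with values in that set, along which the energies \eqref{eqn:sharp} converge.

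\begin{theorem}[$\Gamma$-convergence]\label{thm:Gamma}
Let $\tau$ be admissible and $c$ be given by \eqref{eqn:c}. Then $E^c_\varepsilon$ $\Gamma$-converges to $E^\tau$ in $L^1(\Omega)$ as $\varepsilon\to0$.
\end{theorem}
\begin{proof}
\emph{Step\,1.} We prove the lower bound. Let $u_\varepsilon\to u$ in $L^1$ with bounded energy, so that $\|\nabla^2u_\varepsilon\|_{L^1}=O(\varepsilon^{-3/2})$.
The interpolation inequality $\|\nabla u\|_{L^1}\leq C(\eta\|\nabla^2u\|_{L^1}+\eta^{-1}\|u\|_{L^1})$ with $\eta=\varepsilon^{3/4}$ shows $\varepsilon\nabla u_\varepsilon\to0$ in $L^1$.
Let $f$ be bounded and $\tau$-Lipschitz, and let $v_\varepsilon$ be the function $V(u_\varepsilon,H(\varepsilon|\nabla u_\varepsilon|))$ truncated at $\pm\sup|f|$. Then $v_\varepsilon\to f\circ u$ in $L^1$.
By Lemma~\ref{thm:calibration} and scaling, $|Dv_\varepsilon|(O)$ is at most the energy of $u_\varepsilon$ in $O$, for every open $O\subset\Omega$.
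Passing to the limit and summing over disjoint sets gives $E^\tau[u]\leq\liminf_\varepsilon E^c_\varepsilon[u_\varepsilon]$.

In the remaining steps we bound the $\Gamma$-upper limit $E''$, which is lower semi-continuous in $L^1$.

\emph{Step\,2.} If $u$ is polygonal in a neighbourhood of $\overline\Omega$, then $E''[u]\leq\int_{J_u\cap\overline\Omega}\tau(u^-,u^+)\,\d\hd^1$.
To see this, split $J_u$ into segments which meet only at endpoints.
For each segment, Theorem~\ref{thm:existence} provides a nearly optimal profile $U$ between its traces, with $U'$ supported in a common interval $[-R,R]$.
Along the segment we replace $u$ by $U(s/\varepsilon)$, where $s$ is the signed distance. This costs $F^c[U]$ per unit length.

Around a vertex, after rescaling by $1/\varepsilon$, we obtain a function $v$ which consists of profiles across strips around finitely many rays and is constant between the strips.
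After enlarging $R$, the strips are disjoint outside the disc $B_R$.
It suffices to modify $v$ in a bounded set so that it has locally finite energy, since this patch then contributes $O(\varepsilon)$ to $E^c_\varepsilon$.
The difficulty is that $H'(\phi)$ may blow up as $\phi\to0$.

Using a cutoff function, we change $v$ inside $B_{2R}$ to a function in $C^1\cap H^2_{\mathrm{loc}}(\R^2)$.
Let $\chi\in C^1\cap H^2(\R^2)$ be radial and supported in $\overline{B_{2R+1}}$, with $|\nabla\chi(x)|=2\beta(2R+1-|x|)$ for $2R\leq|x|\leq2R+1$. This is possible by \eqref{eqn:beta}.
At each point of this annulus, $\nabla v$ is orthogonal to a unit vector which makes an angle of at most $\pi/6$ with $x$.
Hence $\beta(2R+1-|x|)\leq|\nabla(v+\chi)|\leq C$ there, and Definition~\ref{def:coordinates}(c) gives
\[
H'(|\nabla(v+\chi)|)\leq C+H'(\beta(2R+1-|x|))\,.
\]
The right-hand side is square integrable by \eqref{eqn:beta}.
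Now let $\tilde\chi\in C_c^\infty(B_{2R+1/2})$ equal $1$ on $B_{2R}$, and consider $v_q(x)=v(x)+\chi(x)+\tilde\chi(x)\,q\cdot x$ for $q\in\R^2$.
For small $q$ its gradient stays away from $0$ on $B_{2R+1/2}\setminus B_{2R}$, so $v_q$ has finite energy in the annulus.
The function $q\mapsto H'(|q|)^2$ is locally integrable on $\R^2$, because $\phi\vartheta(\phi)\leq\int_0^\phi\vartheta$ implies $\int_0^1\phi\,\vartheta(\phi)^2\,\d\phi<\infty$.
By Fubini's theorem, $\int_{B_{2R}}H'(|\nabla(v+\chi)+q|)^2\,\d x$ is therefore finite for almost every $q$.
Since $c\leq(H')^2$, any such small $q$ gives the required patch.

\emph{Step\,3.} We have $E''[u]\leq E^\tau[u]$ for $u\in\BV(\Omega)$ with finitely many values.
Extend $u$ to a $\BV$-function on an open square $Q\supset\overline\Omega$ with $|Du|(\partial\Omega)=0$ \cite[Prop.\,3.21]{AFP}.
After rounding at thresholds chosen by the coarea formula, the extension takes the same finitely many values and retains these properties.
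Let $u_j$ be its polygonal approximations on $Q$.
Their energies on $Q$ converge, and the energy on $Q\setminus\overline\Omega$ is lower semi-continuous.
So the upper limit of their energies on $\overline\Omega$ is at most $E^\tau[u]$, and Step~2 applies.

\emph{Step\,4.} Finally let $u$ be arbitrary with $E^\tau[u]<\infty$. Truncation does not increase $E^\tau$, so we may assume $u$ to be bounded.
For an enumeration $q_1,q_2,\ldots$ of $\Q$, the function $f_0(m)=\sum_i2^{-i}\min\{1,\tau(q_i,\max\{q_i,m\})\}$ is bounded, $\tau$-Lipschitz and strictly increasing.
From $f_0\circ u\in\BV(\Omega)$, the function $u$ therefore inherits a rectifiable jump set $J_u$, traces $u^\pm$ on it, and approximate limits $\tilde u$ at $\hd^1$-almost all other points.
Testing with truncations of $\tau(q,\cdot)$, $q\in\Q$, shows $\nu(J_u)\geq\int_{J_u}\tau(u^-,u^+)\,\d\hd^1$.

We round $u$ to the grid $a_i=ir$, $i\in\Z$, using a random threshold. For $\theta\in(0,1)$ set
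\[
\tau_i=\tau(a_{i-1},a_i)\,,\qquad f^i(m)=\tau\big(a_{i-1},\med(a_{i-1},m,a_i)\big)\,,\qquad\Theta_\theta(m)=\max\{a_i\,|\,f^i(m)>\theta\tau_i\}\,.
\]
Each $f^i$ is $\tau$-Lipschitz, $\Theta_\theta$ fixes the grid, and $|\Theta_\theta(m)-m|\leq r$.
By the coarea formula, $\Theta_\theta\circ u\in\BV(\Omega)$ for almost every $\theta$.
By subadditivity and again the coarea formula, the mean over $\theta$ of its energy outside $J_u$ is at most
\[
\sum_i\tau_i\int_0^1|D\mathbf1_{\{f^i\circ u>\theta\tau_i\}}|(\Omega\setminus J_u)\,\d\theta=\sum_i|D(f^i\circ u)|(\Omega\setminus J_u)\leq\nu(\Omega\setminus J_u)\,.
\]
The last inequality holds because the diffuse derivative of a $\BV$-function vanishes on the level sets of its approximate limit \cite[Prop.\,3.92]{AFP}.
The measures in the sum are thus concentrated on the disjoint sets $\{a_{i-1}<\tilde u<a_i\}$.

For almost every $\theta$, the traces of $\Theta_\theta\circ u$ are $\Theta_\theta(u^\pm)$ at $\hd^1$-almost every point of $J_u$.
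If $m\leq m'$ lie in one cell $[a_{i-1},a_i]$, the mean of $\tau(\Theta_\theta(m),\Theta_\theta(m'))$ equals $f^i(m')-f^i(m)\leq\tau(m,m')$.
For general $m\leq m'$ we split $[m,m']$ at its first and last grid point, and find that the mean is at most $\min\{3\tau(m,m'),\tau(m,m')+2\omega(r)\}$. Altogether,
\[
\int_0^1E^\tau[\Theta_\theta\circ u]\,\d\theta\leq\nu(\Omega\setminus J_u)+\int_{J_u}\min\{3\tau(u^-,u^+),\tau(u^-,u^+)+2\omega(r)\}\,\d\hd^1\,.
\]
By dominated convergence, the limit of the right-hand side as $r\to0$ is at most $\nu(\Omega)=E^\tau[u]$.
Choosing a suitable $\theta$ for each $r$ and using Step~3, we conclude $E''[u]\leq E^\tau[u]$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACF} R.~Alessi, F.~Colasanto, and M.~Focardi. Phase-field modelling of cohesive fracture. Part II: Reconstruction of the cohesive law. arXiv:2507.12172.

\bibitem{ABG} R.~Alicandro, A.~Braides, and M.~S. Gelli. Free-discontinuity problems generated by singular perturbation. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 128, 1998.

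\bibitem{Am} L.~Ambrosio. Metric space valued functions of bounded variation. \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4)}, 17, 1990.

\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara. \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Oxford University Press, 2000.

\bibitem{BBF} A.~Braides, G.~Buttazzo, and I.~Fragal\`a. Riemannian approximation of Finsler metrics. \emph{Asymptot. Anal.}, 31, 2002.

\bibitem{BCG} A.~Braides, S.~Conti, and A.~Garroni. Density of polyhedral partitions. \emph{Calc. Var. Partial Differential Equations}, 56, 2017.

\bibitem{BRW} A.~Brancolini, C.~Rossmanith, and B.~Wirth. Optimal micropatterns in 2D transport networks and their relation to image inpainting. \emph{Arch. Ration. Mech. Anal.}, 228, 2018.

\bibitem{CO} H.-C. Chang and T.~Ophelders. Planar emulators for Monge matrices. In \emph{Proc. 32nd Canadian Conference on Computational Geometry}, 2020.

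\bibitem{CPT} Y.~Chen, P.~Pylyavskyy, and Z.~Tan. Paths and intersections: repelling pairs. arXiv:2607.02883.

\bibitem{HLST} C.~A.~J. Hurkens, L.~Lov\'asz, A.~Schrijver, and \'E.~Tardos. How to tidy up your set-system? In \emph{Combinatorics (Eger, 1987)}. North-Holland, 1988.

\bibitem{MMT} A.~Marchese, A.~Massaccesi, and R.~Tione. A multimaterial transport problem and its convex relaxation via rectifiable $G$-currents. \emph{SIAM J. Math. Anal.}, 51, 2019.

\bibitem{Mo} B.~Monjardet. Metrics on partially ordered sets: a survey. \emph{Discrete Math.}, 35, 1981.

\bibitem{MP} A.~Monteil and P.~Pegon. Mass concentration in rescaled first order integral functionals. arXiv:2203.01250.

\bibitem{OS} E.~Oudet and F.~Santambrogio. A Modica--Mortola approximation for branched transport and applications. \emph{Arch. Ration. Mech. Anal.}, 201, 2011.

\bibitem{So} M.~Solci. Local interpolation techniques for higher-order singular perturbations of non-convex functionals: free-discontinuity problems. arXiv:2402.10656.

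\bibitem{Wi} B.~Wirth. Phase field models for two-dimensional branched transportation problems. \emph{Calc. Var. Partial Differential Equations}, 58, 2019. arXiv:1805.05141.

\end{thebibliography}

\end{document}
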